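# A Short Proof of the Characterization of Surrogate Duality for Quasiconvex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suzuki and Kuroiwa proved that, for a feasible system of continuous cone-convex constraints on a closed convex set, the closed cone constraint qualification for surrogate duality characterizes both surrogate strong duality and surrogate min-max duality for upper semicontinuous quasiconvex objectives. We give a short, self-contained proof of their theorem in arbitrary locally convex Hausdorff spaces. We show that each of its seven statements expresses the same property: every closed half-space containing the feasible set contains a surrogate feasible set. Only textbook separation results are used.

**Key words:** *surrogate duality, quasiconvex programming, constraint qualification, separation theorem.*

**Mathematics Subject Classification:** *90C26, 26B25, 90C46.*

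## 1 Introduction

A duality theorem in optimization usually needs a constraint qualification, and it is natural to ask for the weakest one. For Lagrange strong duality under cone-convex constraints, the answer is the closedness of a cone built from epigraphs of conjugate functions. This condition is due to Jeyakumar, Dinh and Lee [8], and its necessity to Jeyakumar [7].

For quasiconvex objectives, one turns to surrogate duality, in which a multiplier aggregates the constraints into a single inequality, see [5, 9, 10]. Suzuki and Kuroiwa [12] introduced the closed cone constraint qualification for surrogate duality (S-CCCQ) and proved that it characterizes surrogate strong duality. In [13, Theorem 3.3], they showed that it also characterizes surrogate min-max duality, even when only quasiaffine objectives minimized at one given point are considered. Their proof takes from [12] the strong duality theorem and two formulas for epigraphs of support functions, and then adds an argument for min-max duality.

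In this paper, we prove the whole theorem without assuming any of these results. We read the elements of a conjugate epigraph as affine functions. One separation of a segment from a cone then turns S-CCCQ into a statement about half-spaces. That statement is equivalent to each form of duality for a simple reason. An upper level set of an upper semicontinuous quasiconvex function which contains the feasible set also contains a closed half-space containing the feasible set. Conversely, every closed half-space is an upper level set both of a linear function and of a two-valued function.

Section 2 fixes the notation and lists the standard facts that we use. Section 3 contains the proof. In Section 4, we compare it with the earlier proof and identify the ideas taken from the literature.

## 2 Preliminaries

Throughout, $X$ and $Y$ are real locally convex Hausdorff spaces with continuous duals $X^*$ and $Y^*$. For $f : X \to \overline{\mathbb{R}} := [-\infty,\infty]$ and a relation $\diamond$, we write $L(f,\diamond,\beta) := \{x \in X \mid f(x) \diamond \beta\}$. We call $f$ quasiconvex if $L(f,\le,\beta)$ is convex for all $\beta\in\mathbb{R}$, quasiaffine if both $f$ and $-f$ are quasiconvex, and upper semicontinuous (usc) if $L(f,\ge,\beta)$ is closed for all $\beta \in \mathbb{R}$. The conjugate of $f$ is $f^*(v) := \sup_{x\in X}\{\langle v,x\rangle - f(x)\}$, and $\operatorname{epi} f^* := \{(v,\alpha) \in X^*\times\mathbb{R} \mid f^*(v)\le\alpha\}$. The function $\delta_S$ equals $0$ on $S$ and $\infty$ elsewhere. We put $\operatorname{cone} D := \{td \mid t\ge 0,\ d\in D\}$.

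For a nonempty closed convex cone $K\subset Y$, let $K^+$ be the set of all $\lambda\in Y^*$ that are nonnegative on $K$. A map $g : X\to Y$ is $K$-convex if $(1-t)g(x)+tg(y)-g((1-t)x+ty)\in K$ for all $x,y\in X$ and $t\in[0,1]$. In that case $\lambda\circ g$ is convex for each $\lambda\in K^+$.

We identify $(v,\alpha)\in X^*\times\mathbb{R}$ with the continuous affine function $a=\langle v,\cdot\rangle-\alpha$. The space of these functions is denoted by $E$. It carries the product of the $w^*$-topology and the usual topology, and $\operatorname{cl}$ denotes the closure in $E$. By the definition of the conjugate,

$$\operatorname{epi} h^* = \{a\in E \mid a\le h \text{ on } X\}.$$

For $S\subset X$ and $M\subset E$, we put

$$P(S) := \operatorname{epi}\delta_S^* = \{a\in E \mid a\le 0 \text{ on } S\}, \qquad Z(M) := \{x\in X \mid \forall a\in M,\ a(x)\le 0\}.$$

Evaluations at points are continuous and linear on $E$, so $P(S)$ is a closed convex cone.

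We use four textbook facts. The first two are forms of the separation theorem [11, Theorem 3.4]. For the other two, see [3, Chapter I, Proposition 3.1] and [11, Section 3.14].

**(F1)** If $S,U\subset X$ are disjoint convex sets, $S$ is nonempty and $U$ is open, then some $a\in P(S)$ is positive on $U$. (If $U=\emptyset$, take $a=0$.)

**(F2)** If a nonempty closed convex cone and a compact convex set in a locally convex space are disjoint, then some continuous linear functional is nonpositive on the cone and positive on the compact set.

**(F3)** A proper lower semicontinuous convex function $h$ on $X$ is the supremum of its continuous affine minorants. In particular, $\operatorname{epi}h^*\neq\emptyset$ and $Z(\operatorname{epi} h^*)=L(h,\le,0)$.

**(F4)** Each continuous linear functional on $E$ has the form $\Phi(v,\alpha)=\langle v,x\rangle-t\alpha$ with $x\in X$ and $t\in\mathbb{R}$. The constant function $1$ is the pair $(0,-1)$, so if $\Phi(1)=1$, then $\Phi(a)=a(x)$ for all $a\in E$.

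## 3 A Characterization of Surrogate Duality by Half-Spaces

Let $K\subset Y$ be a nonempty closed convex cone, $g : X\to Y$ a continuous $K$-convex map, and $C\subset X$ a closed convex set. The feasible set and the surrogate feasible sets are

$$A := C\cap g^{-1}(-K), \qquad B_\lambda := C\cap L(\lambda\circ g,\le,0) \quad (\lambda\in K^+).$$

We assume that $A\ne\emptyset$. By (F2), applied to $-K$ and a point outside it, $A=\bigcap_{\lambda\in K^+}B_\lambda$. Surrogate strong duality for $f : X\to\overline{\mathbb{R}}$ is the equality

$$\inf_{x\in A} f(x)=\max_{\lambda\in K^+}\ \inf_{x\in B_\lambda} f(x). \tag{D}$$

When the infimum on the left is attained, (D) is called surrogate min-max duality.

We begin with a form of the classical Farkas lemma for infinite systems [1, 4], which we prove in full.

**Lemma 3.1.** *Let $M\subset E$ be a convex cone such that $-1\in M$ and $Z(M)\ne\emptyset$. Then $\operatorname{cl}M=P(Z(M))$.*

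*Proof.* The closed set $P(Z(M))$ contains $M$, and hence $\operatorname{cl}M$. Since $Z(M)\neq\emptyset$, it follows that $1\notin\operatorname{cl}M$.

Let $b\in E\setminus\operatorname{cl}M$. The segment from $1$ to $b$ misses the convex cone $\operatorname{cl}M$. Indeed, if $sb+(1-s)\in\operatorname{cl}M$ with $0<s\le1$, then adding $-(1-s)$ and dividing by $s$ gives $b\in\operatorname{cl}M$. By (F2), there is a continuous linear functional $\Phi$ with $\Phi\le0$ on $M$, $\Phi(b)>0$ and, after scaling, $\Phi(1)=1$. By (F4), $\Phi$ is the evaluation at a point $x$. Thus $x\in Z(M)$ and $b(x)>0$, so $b\notin P(Z(M))$. □

For $\lambda\in K^+$, let

$$M_\lambda := \operatorname{cone}\operatorname{epi}(\lambda\circ g)^*+\operatorname{epi}\delta_C^*.$$

Following [12], we say that the system $\{g(x)\in-K\mid x\in C\}$ satisfies S-CCCQ if $\bigcup_{\lambda\in K^+}\operatorname{cl}M_\lambda$ is closed in $E$. The next lemma restates this condition in terms of half-spaces.

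**Lemma 3.2.** *S-CCCQ is equivalent to the following property:*

$$\text{if } a\in E \text{ and } a\le0 \text{ on } A, \text{ then } a\le0 \text{ on } B_\lambda \text{ for some } \lambda\in K^+. \tag{H}$$

*Proof.* Each $M_\lambda$ is the convex cone generated by $\operatorname{epi}(\lambda\circ g)^*$ and $P(C)$. Hence $-1\in M_\lambda$, and (F3), applied to $\lambda\circ g$ and $\delta_C$, gives $Z(M_\lambda)=B_\lambda$.

The union $M:=\bigcup_{\lambda\in K^+}M_\lambda$ is also a convex cone, because $a\le\lambda\circ g$ and $b\le\mu\circ g$ imply $sa+tb\le(s\lambda+t\mu)\circ g$ for $s,t\ge0$. Moreover, $Z(M)=\bigcap_\lambda B_\lambda=A\neq\emptyset$. Lemma 3.1 therefore gives

$$\operatorname{cl}M_\lambda=P(B_\lambda) \quad\text{and}\quad \operatorname{cl}M=P(A).$$

The set $\bigcup_\lambda\operatorname{cl}M_\lambda$ lies between $M$ and $\operatorname{cl}M$, so it is closed if and only if it contains $\operatorname{cl}M$. This inclusion reads $P(A)\subset\bigcup_\lambda P(B_\lambda)$, which is (H). □

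We now prove the theorem of Suzuki and Kuroiwa, keeping their numbering of the statements.

**Theorem 3.3** ([13])**.** *Under the assumptions of this section, each of the following is equivalent to* (H)*:*

(i) *the system $\{g(x)\in-K\mid x\in C\}$ satisfies S-CCCQ;*

(ii) (D) *holds for every usc quasiconvex $f : X\to\overline{\mathbb{R}}$;*

(iii) (D) *holds for every $f\in X^*$;*

(iv) (D) *holds for every usc quasiconvex $f : X\to\overline{\mathbb{R}}$ that has a minimizer on $A$;*

(v) (D) *holds for every usc quasiaffine $f : X\to\overline{\mathbb{R}}$ that has a minimizer on $A$;*

(vi) *there is $x_0\in A$ such that* (D) *holds for every usc quasiconvex $f : X\to\overline{\mathbb{R}}$ minimized on $A$ at $x_0$;*

(vii) *there is $x_0\in A$ such that* (D) *holds for every usc quasiaffine $f : X\to\overline{\mathbb{R}}$ minimized on $A$ at $x_0$.*

*Proof.* Lemma 3.2 deals with (i). Since $A\neq\emptyset$, restricting the class of objectives shows that (ii) implies (iii)–(vii), and that each of (iv)–(vi) implies (vii). Two steps remain.

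*(H) implies (ii).* Let $f$ be usc and quasiconvex, and put $m:=\inf_A f\in\overline{\mathbb{R}}$. The set $U:=L(f,<,m)$ is open, convex and disjoint from $A$. By (F1), some $a\in P(A)$ is positive on $U$. By (H), $a\le0$ on some $B_\lambda$. This $B_\lambda$ misses $U$, that is, $\inf_{B_\lambda}f\ge m$. On the other hand, $\inf_{B_\mu}f\le m$ for every $\mu\in K^+$, because $A\subset B_\mu$. Hence (D) holds.

*Each of (iii) and (vii) implies (H).* Let $a=\langle v,\cdot\rangle-\alpha\in P(A)$, so that $A\subset H:=L(a,\le,0)$.

- Under (iii), take $f:=-v$ and $\beta:=-\alpha$.
- Under (vii), take $f:=1$ on $H$, $f:=0$ elsewhere, and $\beta:=1$. This function is usc and quasiaffine, because $H$ is closed and both $H$ and $X\setminus H$ are convex. It is constant on $A$, so $x_0$ minimizes it on $A$.

In both cases $H=L(f,\ge,\beta)$ and (D) holds for $f$. Thus some $\lambda\in K^+$ satisfies $\inf_{B_\lambda}f=\inf_Af\ge\beta$, which gives $B_\lambda\subset H$. □

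**Remark 3.4.** The last two steps use only that $A$ is nonempty, convex and contained in every $B_\lambda$. Hence (H) and (ii)–(vii) are equivalent for an arbitrary map $g$ and an arbitrary set $C$, provided that $A$ is nonempty and convex. In Lemma 3.2, the continuity of $g$ serves only to make each $\lambda\circ g$ with $\lambda\in K^+$ lower semicontinuous. It can therefore be replaced by that assumption in Theorem 3.3.

## 4 Comparisons

The only earlier proof of Theorem 3.3 known to us is that of [13], together with the results of [12] which it quotes. Table 1 sets the two proofs side by side.

| step | proof in [13] | present proof |
|---|---|---|
| formulas for $\operatorname{epi}\delta_{B_\lambda}^*$ and $\operatorname{epi}\delta_A^*$ | quoted from [12] | both from one separation (Lemma 3.1) |
| (i) implies (ii) | quoted from [12] | (H) and (F1), with no cases on the optimal value |
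| (iii) implies (i) | quoted from [12] | a half-space is an upper level set |
| (vii) implies (i) | a further argument with a truncated linear function and support functions | the same argument as for (iii) |

Table 1 The two proofs of Theorem 3.3

There are three savings. First, we need no calculus of conjugate functions. Epigraph formulas of this kind are customarily derived from a dual characterization of set containment, as in [6, 8], and the rule $\operatorname{epi}(h_1+h_2)^*=\operatorname{cl}(\operatorname{epi}h_1^*+\operatorname{epi}h_2^*)$. Here it suffices to read off the solution sets $Z(M_\lambda)$ and $Z(M)$. Second, in Lemma 3.1 we separate the whole segment from $1$ to $b$. This forces $\Phi(1)>0$ and removes the degenerate case $\Phi(1)=0$, which needs its own treatment when only the point $b$ is separated. Third, after Lemma 3.2 no closure or support function appears, and the two converse implications become a single argument.

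Several ideas are taken from earlier work. The statement of Lemma 3.1 is classical, see Chu [1] and Fan [4]. Replacing a convex inequality by the system of its affine minorants is a standard device, see [2, 6]. The two identities in the proof of Lemma 3.2, and the resulting reformulation of S-CCCQ as an inclusion, are due to Suzuki and Kuroiwa [12]; (H) is the geometric reading of that inclusion. Separation of a strict level set is the usual route to surrogate duality, see [9, 10, 12]. Finally, the idea of testing (vii) with a function that is constant on $A$ comes from [13], where the function is $\min\{-\langle v,\cdot\rangle,-\delta_A^*(v)\}$. We replace it by a two-valued function.

We close with an example which complements Remark 3.4. It shows that the convexity of $A$ does not suffice for Lemma 3.2, so (i) is the only statement for which the $K$-convexity of $g$ matters.

**Example 4.1** (S-CCCQ and not (H), without $K$-convexity)**.** Let $X=Y=C=\mathbb{R}^2$, $K=\mathbb{R}^2_+$, and $g(x)=(\arctan x_1,\arctan x_2)$. Then $A=-\mathbb{R}^2_+$ is convex. Each $\lambda\circ g$ is bounded and vanishes at $0$, so its affine minorants are nonpositive constants. Hence every $M_\lambda$ is the set of all nonpositive constants, and S-CCCQ holds.

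Now let $a(x)=x_1+2x_2$, which belongs to $P(A)$, and let $\lambda\in\mathbb{R}^2_+$. If $\lambda_1=\lambda_2$, then $(-1,1)\in B_\lambda$ and $a(-1,1)>0$. If $\lambda_1<\lambda_2$, choose $r$ with $\lambda_2\arctan r\le-\lambda_1\pi/2$. Then $B_\lambda$ contains the line $\mathbb{R}\times\{r\}$, on which $a$ is unbounded above. If $\lambda_1>\lambda_2$, the same holds with a vertical line. Thus (H) fails.
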